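# Norm Diffusion by Contagion and the Cover Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Istrate, Marathe and Ravi modelled contagion in Young's dynamics of norm diffusion by letting the updating agent perform a random walk. They left the speed of this process open. We study it for the lazy simple random walk on a network of bounded degree. Under a local screening condition, and at a fixed noise level, the mixing time has the order of the cover time. The condition holds on Young's close-knit graphs at low noise, on lattice tori at every noise level, and for Ising ferromagnets of bounded susceptibility. On the two-dimensional torus Young's dynamics has cutoff at the cover time. Without screening, contagion catches up with uniform scheduling after a delay of the order of the cover time and a polylogarithmic slowdown. A logarithmic slowdown can occur.

## 1 Introduction

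A theory of conventions has to say which convention a population adopts, and also how long this takes. In Young's model [You98, You06] agents on a network play a coordination game and revise their strategies by noisy best response. The risk-dominant convention is selected, and on *close-knit* networks it reaches most agents after a bounded number of revisions per agent.

These conclusions assume that the next agent to revise is drawn uniformly from the whole population. Istrate, Marathe and Ravi [IMR08] asked how much depends on that assumption. They proposed a model of *contagion*, in which the opportunity to revise passes from agent to agent along a random walk. They showed that the selected convention stays the same, but that on a line of $n$ agents it needs $\Omega(n^2)$ steps to spread. They also announced an upper bound in terms of notions related to the *blanket time* of the walk [WZ96]. We know of no published proof of such a bound.

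The question also belongs to the theory of Markov chains, since the process is Glauber dynamics for an Ising model run along a random walk. If the agents do not interact it is the *lamplighter chain*. That chain mixes in the order of the cover time, with cutoff on the two-dimensional torus [HJ97, PR04, LP17], because one visit randomizes a site for good. With interaction this fails. An agent can regain memory of the initial state from a neighbor, so the order of the visits matters as well as their number.

The closest result for interacting systems is due to Alev and Rao [AR24]. It compares random-walk scheduling with uniform scheduling and loses the inverse spectral gap of the walk. This is optimal on expanders, but the loss is a factor $n^2$ on the cycle and a factor $n$ on the two-dimensional torus. Comparison theorems for prescribed update sequences are in [GM24, BR26]. Walkers that react to the spins were simulated in [BBCV02].

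We treat the lazy simple random walk on a network of bounded degree. Theorem 1 holds for every coordination game and every noise level. It shows that whatever spread of a convention uniform scheduling achieves in $T\ge n\log n$ steps, contagion achieves in $O(t_{\rm cov}+T\log^3 n)$ steps, where $t_{\rm cov}$ is the cover time. Some multiplicative loss is necessary. In examples with individual preferences and vanishing noise, contagion is slower by a factor $\log n$ than the cover time and the uniform mixing time together.

Our main result, Theorem 2, removes every logarithm under a local screening condition. At a fixed noise level the mixing time is then $\Theta(t_{\rm cov})$, with no assumption of symmetry, expansion or volume growth. Theorem 3 proves cutoff for Young's dynamics on the two-dimensional torus, at a time that to first order depends on neither the payoffs nor the noise. Theorem 4 bounds the inertia on close-knit graphs, at low noise, on both sides by partial cover times.

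The proofs use the censoring inequality of Peres and Winkler [PW13] and the blanket time theorem of Ding, Lee and Peres [DLP12]. Our local recursion for disagreement probabilities follows the approach of [MO94, MS13] for uniform scheduling. The new ingredients are two facts about random walks. The first is an ordered blanket time theorem (Claim 1). The second says that the cover time limits the number of places where a short path can cross a large effective resistance (Claim 3).

## 2 Preliminaries

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ vertices and degrees at most $\Delta$, where $\Delta\ge 2$. Constants $C,c>0$ may change from line to line. They depend only on $\Delta$ and on the parameters named in each statement.

### 2.1 Schedulers

The *uniform scheduler* picks an independent uniform vertex at each step. The *contagion scheduler* picks $W_t$ at step $t\ge1$. Here $(W_t)_{t\ge0}$ is the walk that stays put with probability $1/2$ and otherwise moves to a uniform neighbor. Its starting point is arbitrary, and its stationary law is $\nu(v)=\deg(v)/2|E|$.

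### 2.2 Young's model of norm diffusion

Each agent plays **A** or **B** against all its neighbors, with the following payoffs.

| | **A** | **B** |
|---|---|---|
| **A** | $a,a$ | $c,d$ |
| **B** | $d,c$ | $b,b$ |

Only the differences $g_A=a-d$ and $g_B=b-c$ matter, and both are assumed positive. Edges have weights $w_e>0$, and agent $v$ receives a bonus $h_v\in\mathbb R$ for playing **A**. The game has potential
$$\Phi(x)=g_A\sum_{e\text{ of type }AA}w_e+g_B\sum_{e\text{ of type }BB}w_e+\sum_{v:\,x_v=A}h_v .$$
A scheduled agent makes a logit choice with parameter $\beta>0$. Equivalently, its strategy is resampled from $\mu\propto e^{\beta\Phi}$, conditionally on the other strategies. The measure $\mu$ is an Ising ferromagnet with couplings $J_e=\beta w_e(g_A+g_B)/4$ and arbitrary external fields.

The *standard game* has $w\equiv1$, $h\equiv0$ and $g_A>g_B$. For this game put $r^*=g_B/(g_A+g_B)$.

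**Definition 1.** A set $S$ is *$r$-close-knit* if $e(S',S)\ge r\sum_{v\in S'}\deg(v)$ for all $S'\subseteq S$. Here $e(S',S)$ counts the edges inside $S$ that meet $S'$. The graph is *$(r,k)$-close-knit* if each vertex lies in an $r$-close-knit set of size $k$.

Taking $|S'|=1$ shows that such a graph has degrees at most $k/r$.

Every update preserves $\mu$, and the walk ignores the strategies. So the contagion chain $(X_t,W_t)$ has the product stationary law $\mu\otimes\nu$, contrary to a side remark in [IMR08].

**Definition 2.** Let $t_C(\varepsilon)$ be the first time at which the contagion chain is within total variation distance $\varepsilon$ of $\mu\otimes\nu$ from every initial state. Put $t_C=t_C(1/4)$, and define $t_U$ likewise for the uniform scheduler. The *$p$-inertia* is the largest expected time, over initial states, until at least $(1-p)n$ agents play **A**.

Order the profiles coordinatewise, with **B** below **A**. Using one uniform random variable per update couples the processes from all initial profiles and preserves this order.

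**Proposition 1 (censoring [PW13]).** *Let $\mathbf u'$ be a subsequence of a finite sequence $\mathbf u$ of vertices. Started from all **B**, the profile obtained by updating along $\mathbf u$ stochastically dominates the one obtained along $\mathbf u'$. Started from all **A**, the domination is reversed.*

Let $\delta^{\mathbf u}(v)$ be the probability that the coupled processes from all **A** and all **B** disagree at $v$ after the updates $\mathbf u$. This is the difference of their probabilities of playing **A** at $v$. By Proposition 1, inserting updates cannot increase it. In particular $\delta_t(v):=\delta^{W_1\dots W_t}(v)$ is nonincreasing in $t$.

A process started from $\mu$ stays between the two extreme ones. So the distance of the contagion chain from stationarity at time $t$ is at most
$$\mathbb E\min\Big\{1,\sum_v\delta_t(v)\Big\}+\|\mathbb P(W_t\in\cdot)-\nu\|_{TV}.\tag{1}$$

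### 2.3 Cover times and blanket times

Let $\tau_{\rm cov}$ be the time at which the walk has visited every vertex, and let $t_{\rm cov}=\max_v\mathbb E_v\tau_{\rm cov}$. Let $t_{\rm hit}\le t_{\rm cov}$ be the largest expected hitting time. Put
$$s=t_{\rm cov}/n .$$
The effective resistance $R(u,v)\le\operatorname{dist}(u,v)$ is given by
$$\sqrt{R(u,v)}=\max\Big\{\psi(u)-\psi(v):\ \sum_{yz\in E}(\psi(y)-\psi(z))^2\le1\Big\}.\tag{2}$$

We use the following standard facts [AF02, LP17].

- The commute time between $u$ and $v$ is $4|E|R(u,v)$.
- From $u$, the walk reaches $v\ne u$ before returning to $u$ with probability $1/(2\deg(u)R(u,v))$.
- The walk mixes in time $O(t_{\rm hit})$.
- We have $cn\log n\le t_{\rm cov}\le Cn^2$. The lower bound is from [Fei95].
- (Matthews.) The expected time to visit all of a set $Z$, with $|Z|\ge2$, is at most $t_{\rm hit}+C\log|Z|$ times the largest expected hitting time within $Z$, the factor applying to the second term only. It is at least $c\log|Z|$ times the smallest expected hitting time between distinct points of $Z$.

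The *blanket time* is the first $t\ge1$ at which every $v$ has been visited at least $t\nu(v)/2$ times.

**Proposition 2 ([DLP12]).** *The expected blanket time is at most $Ct_{\rm cov}$. Moreover $t_{\rm cov}\ge c|E|(\mathbb E\max_v\eta_v)^2$, where $\eta$ is a centered Gaussian field with $\mathbb E(\eta_u-\eta_v)^2=R(u,v)$.*

**Lemma 1.**

*(a) For every $\varepsilon>0$ there is $C$ such that, for all $y\ge0$, with probability at least $1-\varepsilon$ every vertex is visited at least $y$ times during $(0,C(t_{\rm cov}+ny)]$.*

*(b) A set whose pairwise resistances are at least $\kappa>0$ has at most $e^{Cs/\kappa}$ elements.*

*Proof.* Part (b) follows from Proposition 2 and Sudakov's inequality, which gives $\mathbb E\max\eta\ge c\sqrt{\kappa\log|Z|}$ for such a set $Z$.

For (a), let $o$ attain $t_{\rm cov}$. The Markov property gives $\mathbb E_o\tau_{\rm cov}^2\le2t_{\rm cov}^2$. By the Paley–Zygmund inequality, $\mathbb P_o(\tau_{\rm cov}\ge t_{\rm cov}/2)\ge1/8$.

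After the walk first reaches $o$, cut it into independent cycles. Each cycle runs to its own blanket time and then returns to $o$. A cycle has expected length $O(t_{\rm cov})$. With probability at least $1/8$ it visits every vertex at least $s/(4\Delta)$ times. So $C(1+y/s)$ cycles suffice with probability $1-\varepsilon/2$, and Markov's inequality bounds their total length. ∎

## 3 Results

We begin with what holds for all weights, bonuses and noise levels. A set of profiles is *increasing* if it is closed under switching agents to **A**.

**Theorem 1.** *The following hold, with constants independent of the game and of $\beta$.*

*(i) Let $\varepsilon>0$ and $T\ge n\log n$, and put $\Lambda=\log n\cdot\log^2(2+\min\{T/n,n\})$. Suppose that uniform scheduling from all **B** is in an increasing set $\mathcal A$ at time $T$ with probability $q$. Then contagion, from any initial state, is in $\mathcal A$ with probability at least $q-\varepsilon$ at each time $t\ge C_\varepsilon(t_{\rm cov}+T\Lambda)$.*

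*(ii) We have $t_{\rm cov}/8\le t_C\le C(t_{\rm cov}+t_U\log^4n)$.*

*(iii) There are games on graphs of maximum degree 4, with bonuses and with $\beta$ depending on $n$, for which*
$$t_U+t_{\rm cov}=O(n\log^2n)\quad\text{and}\quad t_C=\Omega(n\log^3n).$$
*There are others of the same kind with $t_U+t_{\rm cov}=O(n\log n)$ and $t_C=\Omega(n\log^{3/2}n)$.*

*Proof.* **(i)** A *route* is a sequence of vertices in which consecutive terms are equal or adjacent.

**Claim 1.** *Let $\ell\ge2$ and $t\ge C_\varepsilon\big(t_{\rm cov}+n\ell\log n\,\log^2\min\{\ell,n\}\big)$. With probability at least $1-\varepsilon$, all routes with $\ell$ terms are subsequences of $W_1,\dots,W_t$.*

*Proof.* It suffices to obtain probability $1/2$ for $\ell\le n$. Repetition then gives any $\varepsilon$. For $\ell>n$ we cut the routes into pieces with $n$ terms and wait for $\lceil\ell/n\rceil$ successful time windows, each of length $O(n^2\log^3n)$.

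Let $B$ be a large constant, and put $y=C_0B^2\ell\log n\log^2\ell$, where $C_0$ depends only on $\Delta$. By Lemma 1(a) there is a time $t^*=O(t_{\rm cov}+ny)\le CB^2n^3$ by which, with probability at least $3/4$, every vertex has $y$ visits.

For a time interval $I$, let $L_I(v)$ be the number of visits to $v$ during $I$, divided by $\deg(v)$. We first show that, with probability at least $3/4$,
$$\sqrt{L_I(u)}\le\sqrt{L_I(v)}+B\sqrt{\operatorname{dist}(u,v)\log n}\quad\text{for all }u,v\text{ and all }I\subseteq(0,t^*].\tag{3}$$
This is the excursion estimate of [KKLV00], and we include its proof.

Fix $u\ne v$. Let $Y$ be the number of visits to $v$ during one excursion from $u$, divided by $\deg(v)$. The excursion reaches $v$ with probability $1/(2\deg(u)R(u,v))$. It then makes a geometric number of visits, with mean $2\deg(v)R(u,v)$. Hence
$$\mathbb EY=1/\deg(u),\qquad \mathbb EY^2\le4R(u,v)/\deg(u).$$
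Consider $m$ consecutive excursions. Put $x=m/\deg(u)$ and $D=\frac B2\sqrt{\operatorname{dist}(u,v)\log n}\ge1$. The lower tail bound for sums of independent nonnegative variables gives
$$\mathbb P\big(Y_1+\dots+Y_m\le x-D\sqrt x\big)\le e^{-D^2x/(2m\mathbb EY^2)}\le n^{-B^2/32}.$$
There are at most $n^2(t^*)^2$ choices of $u$, $v$, $m$ and the first excursion. For large $B$, with probability at least $3/4$ none of these events occurs. An interval $I$ with $m+1$ visits to $u$ contains $m$ complete excursions, so then $\sqrt x\le\sqrt{L_I(v)}+D$. Since $L_I(u)\le x+1$, (3) follows.

Now assume (3). Let $F(j)$ be the maximum of $L_I(v_1)$ over all routes $(v_1,\dots,v_j)$ and intervals $I\subseteq(0,t^*]$ such that the route is not a subsequence of the walk on $I$ with its last step removed. Then $F$ is nondecreasing and $F(1)\le1$.

Take such a route with $2j$ terms. If its first half is not completed before the last step of $I$, then $L_I(v_1)\le F(j)$. Otherwise split $I$ into $I_1$ and $I_2$, where $I_1$ ends at the earliest completion of the first half. Then $L_{I_1}(v_1)\le F(j)$ and $L_{I_2}(v_{j+1})\le F(j)$. Since $\operatorname{dist}(v_1,v_{j+1})\le j$, (3) gives
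$$F(2j)\le F(j)+\big(\sqrt{F(j)}+B\sqrt{j\log n}\big)^2\le2\big(\sqrt{F(j)}+B\sqrt{j\log n}\big)^2 .$$
Thus each doubling of $j$ increases $\sqrt{F(j)/j}$ by at most $B\sqrt{\log n}$. For a suitable $C_0$ we get $F(\ell)<y/\Delta$. If every vertex has $y$ visits by time $t^*$, no route with $\ell$ terms can therefore be missing. ∎

The *depth* of a sequence $\mathbf u=(u_1,\dots,u_T)$ is the largest number of terms in a route that is a subsequence of $\mathbf u$. For a uniformly random sequence,
$$\mathbb P(\text{depth}\ge\ell)\le\binom T\ell\Big(\frac{\Delta+1}n\Big)^{\ell-1}\le n\Big(\frac{e(\Delta+1)T}{n\ell}\Big)^\ell .$$
This is at most $\varepsilon/2$ for $\ell=\lceil C_\varepsilon T/n\rceil$.

Suppose that $W_1,\dots,W_t$ contains all routes with $\ell$ terms, and that $\mathbf u$ has depth at most $\ell$. Define $t_i$ recursively as the first positive time at which the walk is at $u_i$, later than every $t_{i'}$ with $i'<i$ and $\operatorname{dist}(u_{i'},u_i)\le1$.

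Following the largest such $t_{i'}$ backwards shows that $t_i$ is the earliest completion time of some route contained in $\mathbf u$. So $t_i\le t$. The times $t_i$ are distinct, and they keep equal or adjacent vertices in their original order. Updates at nonadjacent vertices commute. Hence *some subsequence of the walk has exactly the same effect as $\mathbf u$*.

By Proposition 1 and monotonicity, the conditional probability of $\mathcal A$ given the walk is at least its probability under $\mathbf u$ from all **B**. Averaging over $\mathbf u$, and using Claim 1 with $\varepsilon/2$, proves (i).

**(ii)** We have $t_U\ge n/4$, because a given agent has been updated by time $t$ with probability at most $t/n$. So we may take $T=O(t_U\log n)$ with $T\ge n\log n$ and with the uniform dynamics within $1/(200n)$ of $\mu$ at time $T$.

The mean of $\sum_v\delta^{\mathbf u}(v)$ over uniform sequences of length $T$ is then at most $1/100$. So some $\mathbf u$ of depth $O(T/n)$ has $\sum_v\delta^{\mathbf u}(v)\le1/50$. On the event of Claim 1, the embedding above gives $\sum_v\delta_t(v)\le1/50$. The upper bound follows from (1).

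For the lower bound we adapt the argument for lamplighter chains in [LP17, Chapter 19]. Let $Q$ be the chain that updates the current agent, moves the walk, and updates the new agent. It is reversible for $\mu\otimes\nu$. Updating an agent twice in a row is the same as updating it once. So $t$ steps of $Q$ amount to one update followed by $t$ steps of contagion, and $Q$ is within $1/4$ of stationarity at time $t=t_C$.

For a reversible chain this implies $Q^{2t}(z,z')\ge\frac14(\mu\otimes\nu)(z')$ for all states $z,z'$ [LP17]. Starting from all **B**, the profile at time $2t$ is thus all **A** with probability at least $\mu(\text{all }\mathbf A)/4$.

Given the walk, this probability is at most $\mu(\text{all }\mathbf A)$ by monotonicity, and it is zero unless $\tau_{\rm cov}\le2t$. Hence $\mathbb P_v(\tau_{\rm cov}\le2t)\ge1/4$ for every $v$, which gives $t_{\rm cov}\le8t$.

**(iii)** Take vertices $o_0,\dots,o_D$, and join $o_{i-1}$ to $o_i$ by the following gadget. One binary tree of depth $D$ is directed away from $o_{i-1}$. A second is directed towards $o_i$. Corresponding leaves are joined by directed paths of length $2D$. The underlying graph has maximum degree 4, and $\log n=\Theta(D)$.

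Use unit weights. Choose $h_v$ so that, when $v$ has $j$ neighbors playing **A**, its gain from playing **A** is $(g_A+g_B)(j-\operatorname{indeg}(v)+\frac12)$.

First let $\beta=\infty$ and start from all **B**. By induction on time, an agent switches at its first update after all its in-neighbors have switched, and it never switches back. The profile all **A** is absorbing, and every other initial profile reaches it no later. For a fixed graph, as $\beta\to\infty$, the finite-time laws converge to those of this process and $\mu$ concentrates on all **A**. So it suffices to estimate absorption times.

Absorption has occurred once the schedule contains each of the $2^{D^2}$ directed paths from $o_0$ to $o_D$ as a subsequence. Under uniform scheduling, each path takes a sum of $4D^2+1$ independent geometric times of mean $n$. A Chernoff bound and a union bound give $t_U=O(nD^2)$.

We have $R(o_{i-1},o_i)\le3$, and every vertex is within distance $2D$ of some $o_i$. So all resistances are at most $7D$, and Matthews' upper bound gives $t_{\rm cov}=O(nD^2)$.

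Under contagion, between the switches of $o_{i-1}$ and $o_i$ the walk must visit the midpoints of all $2^D$ connecting paths of that gadget. Two such midpoints are at resistance at least $D/2$, and an automorphism exchanges them. So the expected hitting time from one to the other is at least $cnD$. By Matthews' lower bound each gadget takes expected time at least $cnD^2$. The expected absorption time is therefore at least $cnD^3$.

If absorption by time $t$ had probability at least $1/2$ from every state, this expectation would be at most $2t$. Hence $t_C=\Omega(nD^3)$ for large $\beta$.

For the second family, join $o_0$ by one edge to a cubic expander with $\Theta(2^{D^2})$ vertices. Give its agents bonuses that make **A** strictly dominant, and keep **A** strictly dominant for $o_0$. Now $\log n=\Theta(D^2)$. Resistances within the expander are bounded, so both schedulers visit all of it in time $O(n\log n)$. The estimates above still give $t_U+t_{\rm cov}=O(nD^2)$ and $t_C=\Omega(nD^3)$. ∎

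In the first family, take $\mathcal A=\{\text{all }\mathbf A\}$ and $T=\Theta(n\log^2n)$. This shows that for such $T$ the factor $\Lambda$ in (i) is optimal up to $O((\log\log n)^2)$.

### 3.1 Main result: Mixing in the cover time

By Theorem 1(iii), even $t_U=O(n\log n)$ does not imply $t_C=O(t_{\rm cov})$. We show that a local condition does. It is a two-sided version of the spatial mixing condition in [MS13].

**Definition 3.** The dynamics is *$(k,\theta)$-screened*, for $0<\theta<1$, if there are connected sets $S_v\ni v$ of size at most $k$, and a nonnegative matrix $M$ with all row and column sums at most $\theta$, such that
$$\big|\mu(v\text{ plays }\mathbf A\mid x_{V\setminus S_v})-\mu(v\text{ plays }\mathbf A\mid x'_{V\setminus S_v})\big|\le\sum_zM(v,z)\mathbf 1\{x_z\ne x'_z\}$$
for all $v,x,x'$. It has *noise at least $\xi$* if every update chooses each strategy with probability at least $\xi$.

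**Theorem 2.** *Suppose that the dynamics is $(k,\theta)$-screened and has noise at least $\xi>0$. Then*
$$t_{\rm cov}/8\le t_C\le C(\Delta,k,\theta,\xi)\,t_{\rm cov}.$$
*Screening holds, with parameters independent of $n$, in each of these cases.*

*(a) The standard game on $(r,k)$-close-knit graphs with $r>r^*$, for $\beta\ge\beta_0(r,k,g_A,g_B)$.*

*(b) The standard game on the tori $\mathbb Z_N^d$, for every fixed $d$ and $\beta$.*

*(c) Any family of games with bounded susceptibility $\chi=\max_v\sum_z\langle\sigma_v\sigma_z\rangle$. Here the correlations are those of the Ising model on $G$ with couplings $J$ and no external field.*

Case (c) includes all graphs when $(\Delta-1)\tanh(\max_eJ_e)$ is bounded away from 1 from below, by the bound on correlations in [Fis67].

*Proof.* The lower bound is in Theorem 1(ii). For the upper bound we expand the disagreement probabilities over sequences of vertices, and then sort the sequences by the resistance they cross.

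The conditional probability in Definition 3 depends only on the outer boundary of $S_v$. So we may assume that $M(v,z)=0$ when $\operatorname{dist}(v,z)>k$.

Fix a closed walk from $v$, of length between 1 and $2k$, whose range is $S_v$. Holding steps are allowed. Let $\omega_v$ consist of $m$ copies of it, and put $L=2km$. Let $f_v(x)$ be the probability that $v$ plays **A** after updating along $\omega_v$ from the profile $x$.

During one copy, with probability at least $\xi^k$, the last update of each agent in $S_v$ gives **A** regardless of the profile. So $f_v(x)$ is within $(1-\xi^k)^m$ of the conditional probability in Definition 3. It also depends only on agents within distance $k$ of $v$.

Add $2(1-\xi^k)^m$ to $M(v,z)$ whenever $\operatorname{dist}(v,z)\le k$. For large $m$, the row and column sums stay below $(1+\theta)/2$. We reuse the names $M$ and $\theta$ for the new matrix and this new bound. Then
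$$|f_v(x)-f_v(x')|\le\sum_zM(v,z)\mathbf 1\{x_z\ne x'_z\}.$$

Say that the walk *serves* $v$ during $(t',t]$ if $(W_{t'},\dots,W_t)=\omega_v$. In that case, for every $T\ge t$,
$$\delta_T(v)\le\delta_t(v)\le\sum_zM(v,z)\,\delta_{t'}(z).\tag{4}$$
A sequence $\gamma=(v_0,\dots,v_j)$ is *served by time $T$* if its terms are served in this order during disjoint intervals within $(0,T]$. Put
$$|\gamma|=j,\qquad M(\gamma)=\prod_{i=1}^jM(v_i,v_{i-1}),\qquad\kappa(\gamma)=\max\Big\{1,\ \max_iR(v_0,v_i)\Big\}.$$

Apply (4) at the last service of $v$ completed by time $T$. Apply it again to each $z$, at its last service completed by time $t'$, and continue. When a vertex has no earlier service, use $\delta\le1$. Choosing the latest service at each stage fails only if the sequence is not served at all. Therefore
$$\sum_v\delta_T(v)\le\sum_\gamma M(\gamma)\,\mathbf 1\{\gamma\text{ is not served by time }T\}.\tag{5}$$

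Put $\lambda=\theta^{-1/2}$. Let $\mathcal B(y,T)$ be the event that every vertex has at least $y$ visits during $(0,T]$.

**Claim 2.** *For all $\gamma$, $y$ and $T$,*
$$\mathbb P\big(\mathcal B(y,T),\ \gamma\text{ is not served by time }T\big)\le C\lambda^{|\gamma|}e^{-cy/\kappa(\gamma)}.$$

*Proof.* Write $\kappa=\kappa(\gamma)$. From any vertex, the expected number of visits to $v_0$ before the walk reaches $v_i$ is at most $2\Delta\kappa$. From $v_i$, the walk follows $\omega_{v_i}$ with probability at least $(2\Delta)^{-L}$. So the expected number of visits to $v_0$ until $v_i$ is served is at most $C_1\kappa$, for a constant $C_1$.

Cut time into epochs, each ending after $\lceil2C_1\kappa\rceil$ new visits to $v_0$. Given the past, an epoch serves the first unserved term of $\gamma$ with probability at least $1/2$, by Markov's inequality. On $\mathcal B(y,T)$, at least $q=\lfloor y/\lceil2C_1\kappa\rceil\rfloor$ epochs end by time $T$. The probability in the claim is thus at most
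$$\mathbb P\big(\mathrm{Bin}(q,\tfrac12)\le|\gamma|\big)\le\lambda^{|\gamma|}\Big(\frac{1+\lambda^{-1}}2\Big)^q.\qquad∎$$

Combining (5) with Claim 2 gives
$$\mathbb E\Big[\mathbf 1_{\mathcal B(y,T)}\sum_v\delta_T(v)\Big]\le C\sum_\gamma\lambda^{|\gamma|}M(\gamma)\,e^{-cy/\kappa(\gamma)}.\tag{6}$$
We can only afford $y=O(s)$. The total weight of the sequences is of order $n$, and $s/\kappa(\gamma)$ may be much smaller than $\log n$. So we need to show that sequences with large $\kappa(\gamma)$ have little weight.

**Claim 3.** *For every $\kappa\ge1$,*
$$\sum_{\gamma:\ \kappa(\gamma)>\kappa}\lambda^{|\gamma|}M(\gamma)\le Ce^{Cs/\kappa}.$$

*Proof.* Let $Z$ be a maximal set whose pairwise resistances exceed $\kappa/64$. By Lemma 1(b), $|Z|\le e^{Cs/\kappa}$. For distinct $z,z'\in Z$, fix a maximizer $\psi_{zz'}$ in (2).

Call an edge *$j$-steep* if some $\psi_{zz'}$ changes by at least $1/(2kj)$ across it. Each of these functions has energy at most one. So there are at most $4k^2j^2|Z|^2$ such edges.

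Let $\gamma=(v_0,\dots,v_j)$ have $M(\gamma)>0$ and $R(v_0,v_i)>\kappa$ for some $i$. In the metric $\sqrt R$, choose $z,z'\in Z$ within $\sqrt\kappa/8$ of $v_0$ and $v_i$ respectively. Then $\sqrt{R(z,z')}\ge\frac34\sqrt\kappa$. Applying (2) to the two nearby pairs gives
$$\psi_{zz'}(v_0)-\psi_{zz'}(v_i)\ge\tfrac34\sqrt\kappa-\tfrac14\sqrt\kappa\ge\tfrac12 .$$
Join consecutive terms of $\gamma$ by shortest paths. These have at most $kj$ edges in total, so one of the edges is $j$-steep. Hence $\gamma$ has a term within distance $k$ of a $j$-steep edge. There are at most $Cj^2|Z|^2$ such vertices.

The sequences with $|\gamma|=j$ and a prescribed vertex in a prescribed position satisfy $\sum M(\gamma)\le\theta^j$. Here we use row sums for the earlier terms and column sums for the later ones. The sum in the claim is therefore at most
$$\sum_{j\ge1}(j+1)\,Cj^2|Z|^2\,\theta^{j/2}\le C|Z|^2.\qquad∎$$

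Take $y=Ks$ in (6), and group the sequences by the integer $i\ge0$ with $2^{i-1}<\kappa(\gamma)\le2^i$. Group $i$ has weight at most $Ce^{Cs/2^i}$. For $i\ge1$ this is Claim 3. For $i=0$ it holds because the total weight is $O(n)$ and $s\ge c\log n$.

By the commute time identity, only groups with $2^i\le Cs$ occur. So for large $K$ the right side of (6) is at most
$$C\sum_{i\ge0:\ 2^i\le Cs}e^{-(cK-C)s/2^i}\le C\sum_{l\ge0}e^{-(cK-C)2^l/C}.$$
This tends to zero as $K\to\infty$, uniformly in the graph. Fix $K$ so that it is below $1/12$.

For $T=Ct_{\rm cov}$ with $C$ large, Lemma 1(a) gives $\mathbb P(\mathcal B(Ks,T))\ge11/12$, and the walk is within $1/12$ of $\nu$. By (1), $t_C\le T$.

It remains to verify screening in the three cases.

**(a)** Let $S_v$ be the component of $v$ in an $r$-close-knit set of size $k$. This component is itself $r$-close-knit. Let all agents outside $S_v$ play **B**, and start with all of $S_v$ playing **A**. Switching a nonempty $S'\subseteq S_v$ to **B** lowers the potential by
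$$(g_A+g_B)\,e(S',S_v)-g_B\sum_{u\in S'}\deg(u)\ \ge\ (g_A+g_B)(r-r^*)=:g>0 .$$
By monotonicity, for every outside profile,
$$\mu(v\text{ plays }\mathbf A\mid x_{V\setminus S_v})\ge1-2^ke^{-\beta g}.\tag{7}$$
Take $M(v,z)=2^ke^{-\beta g}\,\mathbf 1\{\operatorname{dist}(v,z)\le k\}$. Its row and column sums are at most $1/2$ for large $\beta$.

**(b)** Here $\mu$ is an Ising model with a constant positive field. For this model on $\mathbb Z^d$, at any temperature, the boundary of a cube of radius $m$ changes the law of the central spin by at most $Ce^{-cm}$ [Ott20]. Let $S_v$ be such a cube, and put $M(v,z)=Ce^{-cm}$ on its outer boundary. The row and column sums are at most $1/2$ for a large fixed $m$. On the finitely many tori too small to contain this cube and its boundary, take $S_v=V$.

**(c)** By the inequality of Ding, Song and Sun [DSS23], changing the strategy of $z$ changes the conditional law of $v$ by at most $\langle\sigma_v\sigma_z\rangle$. This holds for arbitrary fields and any fixed values of other spins. So we may take $S_v$ to be the ball of radius $m-1$, with the symmetric matrix
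$$M(v,z)=\langle\sigma_v\sigma_z\rangle\mathbf 1\{\operatorname{dist}(v,z)=m\}.$$
Its row sums are at most $H(m)=\max_v\sum_{z:\operatorname{dist}(v,z)\ge m}\langle\sigma_v\sigma_z\rangle$.

Around each $v$ there is a sphere $\Sigma$, of radius between 1 and $\lceil2\chi\rceil$, with $\sum_{u\in\Sigma}\langle\sigma_v\sigma_u\rangle\le1/2$. For $z$ beyond $\Sigma$, Simon's inequality [Sim80] gives $\langle\sigma_v\sigma_z\rangle\le\sum_{u\in\Sigma}\langle\sigma_v\sigma_u\rangle\langle\sigma_u\sigma_z\rangle$. Hence $H(m+\lceil2\chi\rceil)\le H(m)/2$ for $m\ge1$. So $H(m)\le1/2$ for some $m$ depending only on $\chi$. ∎

On the square lattice the expansion also gives the leading constant. It is the constant found by Peres and Revelle [PR04] for lamps that do not interact.

**Theorem 3.** *For the standard game on $\mathbb Z_N^2$, with any fixed payoffs, any fixed $\beta>0$ and any $\varepsilon\in(0,1)$,*
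$$t_C(\varepsilon)=(1+o(1))\,\frac8\pi N^2\log^2N\qquad(N\to\infty).$$

*Proof.* For the lazy walk on this torus, $t_{\rm hit}\sim\frac4\pi N^2\log N$ and $R(u,v)\le C\log(1+\operatorname{dist}(u,v))$ [AF02]. The claimed time is thus asymptotic to $t_{\rm hit}\log n$. Fix $\zeta\in(0,1/2)$, and put
$$T=\lceil(1+3\zeta)t_{\rm hit}\log n\rceil,\qquad y=\lceil\log^{3/2}n\rceil,\qquad\alpha=(1-\zeta)/t_{\rm hit}.$$

Let $\tau$ be the first positive time at which the walk is at $v$, and put $\phi(u)=\mathbb E_u(1-\alpha)^{-\tau}$. We have
$$(1-\alpha)^{-\tau}=1+\alpha\sum_{0\le t<\tau}(1-\alpha)^{-(\tau-t)} .$$
By the Markov property, applied first to truncations of $\tau$, this gives $\phi(u)\le1+\alpha\,\mathbb E_u\tau\cdot\max\phi$. Hence $\max\phi\le1/\zeta$. Since $\mathbb E_v\tau=n$, also $\phi(v)\le1+O(1/\log n)$.

The probability that $v$ has fewer than $y$ visits by time $T$ is therefore at most
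$$\zeta^{-1}\phi(v)^{y}e^{-\alpha T}\le n^{-(1-\zeta)(1+3\zeta)+o(1)}=o(1/n).$$
So $\mathbb P(\mathcal B(y,T))\to1$.

By Theorem 2(b), inequality (6) applies. Sequences with $|\gamma|>\log^2n$ contribute at most $Cn\theta^{(\log^2n)/2}=o(1)$. All other sequences of positive weight have $\kappa(\gamma)=O(\log\log n)$. They contribute at most $Cn\,e^{-cy/\log\log n}=o(1)$. By (1), the distance from stationarity at time $T$ tends to zero.

For the lower bound we use [DPRZ04, Section 9]. There is $\eta>0$ such that, at time $(1-\zeta)\frac8\pi N^2\log^2N$, some disc of radius $N^\eta$ is unvisited with probability tending to one. If we start from all **B**, that disc still plays **B**. Under $\mu$, the probability that some such disc plays only **B** is at most $n(1-\xi)^{N^{2\eta}}=o(1)$, where $\xi>0$ is the noise level. ∎

### 3.2 The inertia under contagion

Theorem 1(i) gives a bound of the kind announced in [IMR08], on every network of bounded degree. Suppose that uniform scheduling from all **B** has at least $(1-p)n$ agents playing **A** at a time $T\ge n\log n$, with probability at least $3/4$. Restarting after each failure shows that the $p$-inertia under contagion is $O(t_{\rm cov}+T\Lambda)$.

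On close-knit graphs more is true, since the last few agents need not be reached. Let $t_p$ be the largest expected time, over starting vertices, for the walk to visit at least $(1-p)n$ vertices.

**Theorem 4.** *Consider the standard game on an $(r,k)$-close-knit graph with $r>r^*$, and let $p\in(0,1)$. There is $\beta_p$ such that, for every $\beta>\beta_p$, the $p$-inertia under contagion lies between $t_p$ and $Ct_{p/2}$. Here $\beta_p$ depends only on $p,r,k$ and the payoffs, and $C$ depends on these and on $\beta$.*

*Proof.* Starting from all **B**, only visited agents can play **A**. This gives the lower bound.

Put $\varepsilon=p/12$. By (7), for large $\beta$ we can choose the walks $\omega_v$ so that $f_v\ge1-\varepsilon$ everywhere. Condition on the walk. By Proposition 1 and monotonicity, once $v$ has been served it plays **B** with probability at most $\varepsilon$ at each later time, whatever the initial profile.

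Run $m$ phases. Each phase lasts until it has seen $(1-p/2)n$ distinct vertices, and is followed by $L$ extra steps. The expected total length is at most $m(t_{p/2}+L)$.

Call $v$ *frequent* if it is seen in at least $m/4$ phases. Each phase misses at most $pn/2$ vertices, so at most $2pn/3$ vertices are not frequent.

After its first visit to $v$ in a phase, the walk serves $v$ with conditional probability at least $(2\Delta)^{-L}$. For a large constant $m$, the probability that $v$ is frequent but never served is thus at most $\varepsilon$.

The expected number of frequent agents playing **B** at the end is then at most $2\varepsilon n=pn/6$. With probability at least $1/2$ their number is at most $pn/3$, and then at least $(1-p)n$ agents play **A**. Repeating the experiment bounds the inertia by $2m(t_{p/2}+L)$. Since $t_{p/2}\ge1$, the theorem follows. ∎

Markov's inequality gives $t_p=O(t_{\rm hit})$ for fixed $p$. In $t$ steps a walk on $\mathbb Z^d$ visits, in expectation, of order $\sqrt t$, $t/\log t$ or $t$ sites, for $d=1$, $d=2$ and $d\ge3$ respectively. Long lines and large tori are close-knit for every $r<1/2$. So at low noise the inertia is

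- $\Theta(n^2)$ on the line, matching the lower bound of [IMR08];
- $\Theta(n\log n)$ on the two-dimensional torus;
- $\Theta(n)$ on tori of fixed dimension $d\ge3$, as under uniform scheduling.

## 4 Conclusions

For screened dynamics at fixed noise on networks of bounded degree, the order of the mixing time under contagion is determined by the walk alone. On close-knit graphs at low noise, Young's linear bound on the inertia survives for all $p$ exactly when the walk visits every fixed fraction of the agents in linear time. Without screening, the order of the visits can cost an unbounded factor, but at most a polylogarithmic one.

The best exponent of the logarithm in Theorem 1(ii) lies between 1 and 4, and we have not determined it. We have also not treated unbounded degrees, games other than coordination games, or the more general weakly reversible walks allowed in [IMR08].
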